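\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\poly}{poly}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\estop}{\eps_{\mathrm{stop}}}
\newcommand{\Vin}{V_{\mathrm{in}}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\NeuronSGD}{\textnormal{\textsc{NeuronSGD}}}
\newcommand{\TrainNeuron}{\textnormal{\textsc{TrainNeuron}}}
\newcommand{\TrainNetwork}{\textnormal{\textsc{TrainNetworkLayerwise}}}

\title{The staircase theorem:\\ A short proof through the Fourier $\ell_1$ norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
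\maketitle

\begin{abstract}
Abbe, Boix-Adsera, Brennan, Bresler and Nagaraj proved that a sparse random
network with quadratic activations, trained one neuron at a time, learns every
sparse staircase function on the Boolean hypercube in polynomial time. This
paper gives a short, self-contained proof of their theorem, with the same
architecture and the same algorithm. We measure errors in the Fourier $\ell_1$
norm, in which their growth along the depth can be read off from the expansion of
one square. We then analyze a neuron by starting from a weight that survives
pruning, and show that one such weight forces the neuron to compute a new
monomial of the target. The argument needs no surrogate loss and no record of the
variables on which each neuron depends. It also covers targets with nonzero mean,
and chains of monomials whose degree goes down as well as up.
\end{abstract}

\section{Introduction}

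A deep network can sometimes reach a complicated feature by way of simpler ones.
Abbe, Boix-Adsera, Brennan, Bresler and Nagaraj~\cite{ABBBN} turned this picture
into a theorem for a natural class of Boolean functions. The mechanism takes one
sentence to describe: each useful neuron multiplies a monomial that is already
available by an input coordinate. Its verification, however, occupies three long
appendices. We therefore ask:
\begin{center}
\parbox{5in}{\emph{How much must one know about the trained neurons in order to
prove that the next neuron is trained correctly?}}
\end{center}

To state the answer, write $g:\{-1,1\}^n\to\RR$ in the Fourier--Walsh basis,
\[
 g=\sum_{S\subseteq[n]}\hat g(S)\chi_S,\qquad
 \chi_S(x)=\prod_{j\in S}x_j,\qquad \hat g(S)=\EE[g\chi_S],
\]
where $\EE$ averages over a uniform $x$. We have $\chi_S\chi_T=\chi_{S\sd T}$,
with $\sd$ the symmetric difference. The model target is
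$x_1+x_1x_2+\dots+x_1x_2\cdots x_k$. A proof that the network learns it must
handle two difficulties.

\medskip\noindent\textbf{Errors along the depth}\quad
Neurons compute monomials only approximately, and the depth can be $n$, so the
error must not grow by a constant factor per layer. A neuron multiplies the error
of its parent by monomials, squares it, and recenters the result. The proof
in~\cite{ABBBN} uses the supremum norm, which recentering can almost double. It
avoids this loss by tracking degrees and variable sets, so as to show that the two
parents of a useful neuron depend on disjoint variables. We use the Fourier
$\ell_1$ norm. It is submultiplicative, monomials have norm one, and recentering
cannot increase it. No information about variable sets is then required.

\medskip\noindent\textbf{Stationary points of one neuron}\quad
Each neuron solves a nonconvex problem and is then pruned. In~\cite{ABBBN} the
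loss is compared with an idealized one, and the outcomes are sorted into five
lemmas with eighteen numerical side conditions. These feed an induction on five
events per neuron and three per layer. We argue backward from the outcome,
directly on the true loss. If any edge weight survives pruning, the first-order
conditions identify the parents, the monomial and its coefficient. Otherwise the
neuron is zero. The induction carries just two conditions
(Definition~\ref{def:clean}).

\medskip\noindent\textbf{Main results}\quad
The class of targets is the following.

\begin{definition}[Staircase property \cite{ABBBN}]\label{def:stair}
The \emph{support} of $g$ is $\{S:\hat g(S)\ne0\}$, and $g$ is \emph{$s$-sparse}
if its support has at most $s$ members. For $M>1$, the function $g$ has the
\emph{$[1/M,M]$-staircase property} if every $S$ in its support satisfies:
\begin{itemize}
\item $1/M\le|\hat g(S)|\le M$;
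\item if $|S|\ge2$, then $S\setminus\{j\}$ is in the support for some $j\in S$.
\end{itemize}
\end{definition}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
The layerwise algorithm of~\cite{ABBBN} learns every $s$-sparse function with the
$[1/M,M]$-staircase property from uniform examples, in time polynomial in $n$,
$s$ and $M$.
\end{theorem}

The theorem is due to~\cite{ABBBN}; our contribution is the proof. It uses no
outside result beyond elementary calculus and probability. It also treats the
case $\hat g(\emptyset)\neq0$, which Definition~\ref{def:stair} allows but the
base case of the original induction leaves out.

\subsection{Related Work}

\textbf{The original proof}\quad
The closest work is~\cite{ABBBN}, and we keep its account of why the algorithm
works. In particular, the following ideas come from that paper. Sparsity leaves
each neuron with at most two nonzero parents. The regularizer keeps the iterates
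bounded. Two first-order conditions fix the ratio of the two incoming weights, so
that unequal regularization damps errors. A favorable perturbation is shown to
escape the origin by comparing losses. What changes here is the invariant and the
analysis of a single neuron.

\medskip\noindent\textbf{Other networks for hierarchical targets}\quad
Layer-by-layer construction of polynomial features appears in~\cite{LSS}. The
merged-staircase property~\cite{ABM} concerns two-layer networks and targets with
a bounded number of relevant coordinates. Daniely~\cite{Dan} analyzes layerwise
training of residual networks when a hierarchy of labels is supplied. Ren, Wang
and Lee~\cite{RWL} learn a class larger than the staircase class by layerwise
coordinate descent. Their network has built-in product features and an operator
that selects nonzero coordinates. Its features are therefore exact multiples of
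monomials, and each training problem is a one-dimensional convex quadratic. The
two difficulties above do not arise there, and that result does not imply
Theorem~\ref{thm:main}. We know of no proof of Theorem~\ref{thm:main} other than
the original one.

\medskip\noindent\textbf{Standard tools}\quad
The Fourier $\ell_1$ norm, also called the spectral or Wiener algebra norm, is
classical in learning theory~\cite{KM,OD}. It is well known that weight decay
balances the factors of a product; see for example~\cite{KWBR}. Our treatment of
stochastic gradient descent (SGD) is the usual descent argument for smooth
nonconvex objectives, as in~\cite{GL}. We prove what we use of each.

\subsection{Organization}
Section~\ref{sec:main} describes the network and the algorithm, states the
theorem and outlines the proof. Section~\ref{sec:general} records an extension,
and Section~\ref{sec:limits} discusses limitations. The complete proof is in
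Appendices~\ref{app:formal}--\ref{app:network}.

\section{Layerwise training learns staircase functions}\label{sec:main}

The setting is that of~\cite[Section 2]{ABBBN}, with no modification.

\subsection{Architecture}
A set $\Vin$ of $n+1$ input neurons computes $1,x_1,\dots,x_n$. It is followed by
hidden layers $V_1,\dots,V_L$ of $W$ neurons each. An edge from an input to a
hidden neuron is present with probability $p_1$, and an edge from $V_i$ to
$V_{i+1}$ with probability $p_2$, all independently. If $(u,v)$ is an edge, $u$
is a \emph{parent} of $v$. The parameter vector $w$ consists of edge weights
$a_{(u,v)}$ and biases $b_v$. A hidden neuron and the network compute
\[
 f_v=\Big(\sum_{u\text{ parent of }v}a_{(u,v)}f_u\Big)^2+b_v,
 \qquad f=\sum_{v\text{ hidden}}f_v .
\]
All parameters start at zero. The edges between any two given layers are i.i.d.,
and the initialization is i.i.d.\ and symmetric, so the network is \emph{regular}
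in the terminology of~\cite{ABBBN}.

\subsection{Loss function}
The population loss is $\ell(w)=\frac12\EE(f-g)^2$. Let $\gamma_u=\lambda_1$ if
$u$ is an input and $\gamma_u=\lambda_2$ if $u$ is hidden. Training uses the
regularized loss on a sample $x$,
\[
 \ell_R(x;w)=\tfrac12\big(f(x)-g(x)\big)^2
   +\tfrac12\sum_{(u,v)}\gamma_u\,a_{(u,v)}^2 .
\]

\subsection{Training}
Let $w_v$ consist of the bias of $v$ and the weights of the edges entering $v$.
The algorithm has three nested routines.

\begin{description}
\item[\TrainNetwork.] Draw the graph and set $w=0$. For $i=1,\dots,L$, apply
\TrainNeuron\ to each neuron of $V_i$, in a fixed order. Output $w$.
\item[\TrainNeuron$(v)$.] \emph{Perturb} each entry of $w_v$ by an independent
uniform element of $[-\eta,\eta]$. Run \NeuronSGD$(v)$. Then \emph{prune}: set to
zero each entry of $w_v$ whose absolute value is below $\tau$.
\item[\NeuronSGD$(v)$.] Let $\xi$ be the average of $\nabla_{w_v}\ell_R(x;w)$ over
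a minibatch of $B$ fresh samples. If $\|\xi\|_2\le\estop$, stop. Otherwise replace
$w_v$ by $w_v-\alpha\xi$ and repeat.
\end{description}

\subsection{Theoretical result}

\begin{theorem}[{\cite[Theorem 2.2]{ABBBN}}]\label{thm:main}
Let $s,M>1$, $\eps>0$ and $0<\delta<1$. There is a choice of
$W$, $L$, $p_1$, $p_2$, $\lambda_1$, $\lambda_2$, $\eta$, $B$, $\estop$,
$\alpha$, $\tau$, all between $1/P$ and $P$ for some
$P=\poly(n,s,M,1/\eps,1/\delta)$, with the following property. For every
$s$-sparse $g:\{-1,1\}^n\to\RR$ with the $[1/M,M]$-staircase property, with
probability at least $1-\delta$, \TrainNetwork\ uses at most $P$ time and uniform
samples $(x,g(x))$ and outputs $w$ with $\ell(w)\le\eps$.
\end{theorem}

\subsection{Proof overview}
Consider a neuron whose nonzero parents are a hidden neuron $\rho(\chi_T+h)$,
with $h$ small, and an input $x_j$. Let $a,c$ be the weights on these two edges,
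and let $S=T\sd\{j\}$. Up to an additive constant, the neuron computes
\[
 2\rho ac\,\Big(\chi_S+x_jh+\frac{\rho a}{2c}\,(2\chi_Th+h^2)\Big).
\]

\noindent\textbf{All or nothing:}\quad
At a stationary point, $\lambda_2a\approx\kappa c$ and
$\lambda_1c\approx\kappa a$, where $\kappa$ is proportional to the coefficient of
$\chi_S$ in the remaining error. Suppose that $a$ or $c$ survives pruning. Then
$\kappa$ is tiny and $\lambda_2a^2\approx\lambda_1c^2$. The first fact says that
$2\rho ac$ matches the coefficient that the network lacked. The second says that
$2\rho ac$ is not tiny. Hence $\chi_S$ is a monomial of $g$ that had not been
learned. Such a monomial has a large coefficient, so $a$, $c$ and the bias all
survive.

\medskip\noindent\textbf{Error propagation:}\quad
By the display, the Fourier $\ell_1$ norm of the relative error is multiplied by
at most $1+\frac32|\rho a/c|$, apart from a small additive term for the mean.
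This factor is close to $1$, since $|a/c|\approx\sqrt{\lambda_1/\lambda_2}$.

\medskip\noindent\textbf{Progress:}\quad
Once $\chi_T$ has been learned, each neuron of the next layer has an independent
chance of receiving the right two edges and a favorable perturbation. In a wide
layer, some neuron does.

\section{More General Chains}\label{sec:general}

The computation above does not ask whether $j$ belongs to $T$. The same proof
therefore handles chains that remove variables as well as add them.

\begin{corollary}\label{cor:chains}
Theorem~\ref{thm:main} remains true if the second condition of
Definition~\ref{def:stair} is weakened as follows: for every nonempty $S$ in the
support there are nonempty sets $S_1,\dots,S_k=S$ in the support with
$|S_1|\le2$ and $|S_j\sd S_{j+1}|=1$ for all $j<k$.
\end{corollary}

An example is $x_1+x_1x_2+x_1x_2x_3+x_1x_2x_3x_4+x_2x_3x_4$, whose last term is
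reached from above. These targets belong to the class that~\cite{RWL} learns with
a different network. The corollary is proved at the end of
Appendix~\ref{app:network}.

\section{Limitations}\label{sec:limits}
Like the original, the proof depends on quadratic activations, a sparse graph,
pruning and neuron-by-neuron training. It says nothing about end-to-end training
of ReLU networks. Our hyperparameter values differ from those
of~\cite[Theorem B.1]{ABBBN}. They are chosen to make the inequalities easy to
check, and the resulting polynomial, though of lower degree than the original
one, is far from practical.

\begin{thebibliography}{9}
\bibitem{ABBBN} E.~Abbe, E.~Boix-Adsera, M.~Brennan, G.~Bresler and D.~Nagaraj.
The staircase property: How hierarchical structure can guide deep learning.
\emph{Advances in Neural Information Processing Systems} 34, 2021.
arXiv:2108.10573.

\bibitem{LSS} R.~Livni, S.~Shalev-Shwartz and O.~Shamir.
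An algorithm for training polynomial networks. arXiv:1304.7045, 2013.

\bibitem{ABM} E.~Abbe, E.~Boix-Adsera and T.~Misiakiewicz.
The merged-staircase property: a necessary and nearly sufficient condition for
SGD learning of sparse functions on two-layer neural networks.
\emph{Conference on Learning Theory}, 2022. arXiv:2202.08658.

\bibitem{Dan} A.~Daniely. Deep networks learn deep hierarchical models.
arXiv:2601.00455, 2026.

\bibitem{RWL} Y.~Ren, Z.~Wang and J.~D.~Lee.
Algorithmic separation between constant-depth and logarithmic-depth neural
networks. arXiv:2607.25200, 2026.

\bibitem{KM} E.~Kushilevitz and Y.~Mansour.
Learning decision trees using the Fourier spectrum.
\emph{SIAM Journal on Computing} 22(6):1331--1348, 1993.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{KWBR} C.~Kolb, T.~Weber, B.~Bischl and D.~R\"ugamer.
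Deep weight factorization: Sparse learning through the lens of artificial
symmetries. arXiv:2502.02496, 2025.

\bibitem{GL} S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization} 23(4):2341--2368, 2013.
\end{thebibliography}

\appendix

\section{Formal Theorem Statement}\label{app:formal}

We may assume $\eps\le1$. The following explicit statement implies
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:formal}
Let $C$ be a large enough absolute constant and
$N=\lceil C(nsM)^4/(\eps\delta)\rceil$. Set
\begin{gather*}
 L=n,\quad W=N^{17},\quad p_1=N^{-6},\quad p_2=N^{-9},\quad
 \tau=N^{-1},\quad \eta=4\tau,\\
 \lambda_1=N^{-20},\quad \lambda_2=N^{-18},\quad \estop=N^{-60},\quad
 \alpha=N^{-70},\quad B=N^{470}.
\end{gather*}
If $g$ is $s$-sparse and has the $[1/M,M]$-staircase property, then with
probability at least $1-\delta$, \TrainNetwork\ uses $O(N^{714})$ arithmetic
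operations and samples and outputs $w$ with $\ell(w)\le\eps$.
\end{theorem}

As in~\cite[Theorem B.1]{ABBBN}, the time bound is part of the high-probability
event. Throughout, $O(\cdot)$ hides absolute constants that do not depend on $C$.
We use without comment that $N$ exceeds a large multiple of $(nsM)^4$ and that
$L\le ns$.

\subsection{Basic definitions}

For a function $h$ on the hypercube, let $\|h\|=\sum_S|\hat h(S)|$. Clearly
$\max_x|h(x)|\le\|h\|$ and $\|\chi_S\|=1$. Multiplying out Fourier expansions
gives $\|hk\|\le\|h\|\|k\|$. Since a constant affects only the coefficient of
$\chi_\emptyset$,
\begin{equation}\label{eq:center}
 \|h\|\le\|k\|+|\EE h|\qquad\text{whenever $h-k$ is constant.}
\end{equation}

\begin{definition}[The invariant]\label{def:clean}
The network is \emph{clean} if:
\begin{enumerate}
\item the residual $r=g-f$ satisfies $|\EE r|\le2\estop$;
\item each hidden neuron $u\in V_i$ is either \emph{blank}, meaning $w_u=0$, or
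\emph{active}, meaning
\[
 f_u=\rho_u(\chi_{S_u}+h_u),\qquad |\rho_u-\hat g(S_u)|\le N^{-5},\qquad
 \|h_u\|\le iN\estop,
\]
where the \emph{labels} $S_u$ are distinct members of the support of $g$.
\end{enumerate}
A member of the support is \emph{missing} if it is not the label of a hidden
neuron. Inputs are also called active, with $\rho_u=1$, $h_u=0$ and label
$\emptyset$ or $\{j\}$.
\end{definition}

A clean network has at most $s$ active hidden neurons. Any active $u,u'$,
possibly equal, satisfy
\begin{equation}\label{eq:product}
 \tfrac1{2M}\le|\rho_u|\le2M,\qquad \|f_u\|\le3M,\qquad
 \big\|f_uf_{u'}-\rho_u\rho_{u'}\chi_{S_u\sd S_{u'}}\big\|
 \le12M^2LN\estop\le N^{-58}.
\end{equation}
With $u$ ranging over the active hidden neurons,
\[
 r=\sum_{S\text{ missing}}\hat g(S)\chi_S
   +\sum_u\big(\hat g(S_u)-\rho_u\big)\chi_{S_u}-\sum_u\rho_uh_u .
\]
The last sum has norm at most $2MsLN\estop\le N^{-58}$. Hence
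\begin{equation}\label{eq:residual}
 \|r\|\le4sM,\qquad
 |\hat r(S)-\hat g(S)|\le N^{-58}\ \text{ for missing }S,\qquad
 \sum_{S\text{ not missing}}|\hat r(S)|\le2sN^{-5}.
\end{equation}

\subsection{Proof organization}
There is one appendix for each routine. Appendix~\ref{app:sgd} shows that SGD
ends at a nearly stationary point. Appendix~\ref{app:neuron} shows that such a
point keeps the network clean, and that a favorable perturbation yields an active
neuron. Appendix~\ref{app:network} takes a union bound.

\section{Correctness of \NeuronSGD: reaches a nearly stationary point}
\label{app:sgd}

Let $v$ be the neuron about to be trained, and let $r=g-f$ be the residual before
it is perturbed. Write $\theta=((a_u)_u,b)$ for $w_v$, where $u$ ranges over the
at most $2W$ parents of $v$. Untrained neurons output zero whatever the value of
$\theta$. So, up to an additive constant, \NeuronSGD\ is minimizing
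\[
 F(\theta)=\tfrac12\EE\zeta^2+\tfrac12\sum_u\gamma_ua_u^2,
 \qquad\text{where}\quad z=\sum_ua_uf_u,\quad f_v=z^2+b,\quad \zeta=f_v-r .
\]
We denote by $\theta^0$ the perturbed starting point.

\begin{lemma}\label{lem:sgd}
Suppose that $\|r\|\le4sM$ and that at most two parents of $v$ compute nonzero
functions, each of norm at most $3M$. For every $\theta^0$ with entries in
$[-\eta,\eta]$, with probability at least $1-N^{-18}$, \NeuronSGD\ stops within
$5N^{191}$ minibatches at a point $\theta$ with
\begin{equation}\label{eq:sgd}
 F(\theta)\le F(\theta^0),\qquad \|\nabla F(\theta)\|_2\le2\estop,\qquad
 \max_u|a_u|\le N^{11},\qquad \EE|\zeta|\le N .
\end{equation}
\end{lemma}

\begin{proof}
Note that $|z|\le6M\max_u|a_u|$. Thus $|f_v|\le1$ at $\theta^0$, and
$F(\theta^0)\le\frac12(1+4sM)^2+\lambda_2W\eta^2\le N$.

Consider any $\theta$ with $F(\theta)\le N$. Then $\sum_ua_u^2\le2N^{21}$ and
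$\EE\zeta^2\le2N$, which give the last two bounds in~\eqref{eq:sgd}. Also
$|b|\le\EE|\zeta|+\EE z^2+\EE|r|=O(M^2N^{22})$. So every point within distance
$1$ of $\theta$ has Euclidean norm at most $N^{23}$. At such points, and for every
$x$,
\[
 |\zeta|=O(M^2N^{46}),\qquad \|\nabla\zeta\|_2=O(M^2N^{23}),\qquad
 \|\nabla^2\zeta\|_{\mathrm{op}}=O(M^2).
\]
The gradient and the Hessian of the single-sample loss therefore have norm
$O(M^4N^{69})\le1/\alpha$ there.

Call a minibatch at $\theta$ \emph{accurate} if
$\|\xi-\nabla F(\theta)\|_2\le\estop/4$. By Chebyshev's inequality, this fails
with probability at most $16/(B\alpha^2\estop^2)=16N^{-210}$. If the minibatch is
accurate and the routine stops, then $\|\nabla F(\theta)\|_2\le2\estop$. If it is
accurate and the routine continues, then
$\langle\xi,\nabla F(\theta)\rangle\ge\frac34\|\xi\|_2^2$ and
$\|\alpha\xi\|_2\le1$, so Taylor's theorem gives
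\[
 F(\theta-\alpha\xi)\le F(\theta)-\tfrac34\alpha\|\xi\|_2^2
   +\tfrac12\alpha\|\xi\|_2^2\le F(\theta)-\tfrac14N^{-190}.
\]
As long as the minibatches are accurate, $F$ thus stays in $[0,N]$ and there are
at most $4N^{191}$ updates. The probability of meeting an inaccurate minibatch is
at most $5N^{191}\cdot16N^{-210}\le N^{-18}$.
\end{proof}

\section{Correctness of \TrainNeuron: learns a missing monomial or nothing}
\label{app:neuron}

Both lemmas of this section use the following setting.

\begin{assumption}\label{ass:neuron}
The network is clean before $v\in V_i$ is trained. The neuron $v$ has at most two
active parents, at most one of which is hidden. \NeuronSGD\ returns a point
$\theta$ satisfying~\eqref{eq:sgd}.
\end{assumption}

When there are two active parents, we name them $u,u'$ with $u'$ an input, and
write
\[
 a=a_u,\qquad c=a_{u'},\qquad \rho=\rho_u,\qquad S=S_u\sd S_{u'},\qquad
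 \beta=2\rho ac .
\]
By~\eqref{eq:product}, for any values of the parameters,
\begin{equation}\label{eq:shape}
 \big\|f_v-\beta\chi_S-(\rho^2a^2+c^2+b)\big\|\le(|a|+|c|)^2N^{-58}.
\end{equation}

\begin{lemma}[All or nothing]\label{lem:clean}
Under Assumption~\ref{ass:neuron}, the network is clean after pruning. Either $v$
is blank, or it has two active parents and is active with label $S$, a set that
was missing.
\end{lemma}

\begin{proof}
Since $\partial_bF=\EE\zeta$, we have
\begin{equation}\label{eq:mean}
 |\EE\zeta|\le2\estop,\qquad |\EE f_v|\le|\EE\zeta|+|\EE r|\le4\estop .
\end{equation}
If all edge weights are below $\tau$ in absolute value, then
$|b|\le|\EE f_v|+\EE z^2\le4\estop+(6M\tau)^2<\tau$. Pruning then makes $v$
blank, and the network is unchanged. From now on, suppose that some edge weight
has absolute value at least $\tau$.

\medskip\noindent\textbf{Step 1: The first-order conditions.}\quad
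For each parent $t$ we have $\partial_{a_t}F=\gamma_ta_t+2\EE[\zeta zf_t]$. Expand
$z$ and apply~\eqref{eq:product} and~\eqref{eq:sgd}, at a cost of
$O(N^{11}\cdot N\cdot N^{-58})$. This yields
\[
 \gamma_ta_t=-2\sum_{t'}a_{t'}\rho_t\rho_{t'}\,\hat\zeta(S_t\sd S_{t'})
   +O(N^{-46}),
\]
where $t'$ ranges over the active parents, and the sum is empty if $t$ is blank.
By~\eqref{eq:mean}, the terms with $S_{t'}=S_t$ can be absorbed into the error.
If no other term is present, then $|a_t|=O(N^{-26})<\tau$.

So $v$ has two active parents, $S\ne\emptyset$, and $\max(|a|,|c|)\ge\tau$. With
$\kappa=-2\rho\hat\zeta(S)$, their equations read
\begin{equation}\label{eq:pair}
 \gamma_ua=\kappa c+O(N^{-46}),\qquad \lambda_1c=\kappa a+O(N^{-46}).
\end{equation}
Multiplying these by $a$ and $c$ respectively gives
$\gamma_ua^2-\lambda_1c^2=O(N^{-35})$. One of the two terms is at least
$\lambda_1\tau^2=N^{-22}$. Therefore
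\begin{equation}\label{eq:balance}
 |a/c|\ \text{ is within a factor $2$ of }\ \sqrt{\lambda_1/\gamma_u}=
 \begin{cases}1&\text{if $u$ is an input,}\\
 1/N&\text{if $u$ is hidden.}\end{cases}
\end{equation}
In particular, $|a|$ and $|c|$ are within a factor $2N$ of each other.

\medskip\noindent\textbf{Step 2: The set $S$ is missing.}\quad
Take the equation in~\eqref{eq:pair} where $\kappa$ multiplies the larger weight,
and divide by that weight. We get $|\kappa|\le2\lambda_2$, so
$|\hat\zeta(S)|\le2MN^{-18}$. Now $\hat\zeta(S)=\hat f_v(S)-\hat r(S)$, and
$\hat f_v(S)=\beta+O(N^{-36})$ by~\eqref{eq:shape}. Thus
\[
 |\beta-\hat r(S)|\le N^{-17},\qquad\text{while}\qquad
 |\beta|\ge\frac1M\cdot\frac{\tau^2}{2N}\ge N^{-4}.
\]
Hence $|\hat r(S)|>2sN^{-5}$. By~\eqref{eq:residual}, $S$ is missing and
$|\beta-\hat g(S)|\le N^{-5}$. This improves the lower bound to
$|\beta|\ge1/(2M)$.

\medskip\noindent\textbf{Step 3: Pruning does not change $f_v$.}\quad
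We now have $\min(a^2,c^2)\ge|ac|/(2N)\ge1/(16M^2N)>\tau^2$. Also
$\EE z^2\ge|\EE[z^2\chi_S]|=|\hat f_v(S)|\ge1/(3M)$, so
$|b|\ge\EE z^2-|\EE f_v|>\tau$. Only weights from blank parents are pruned. The
new residual is therefore $-\zeta$, and~\eqref{eq:mean} gives the first condition
of Definition~\ref{def:clean}.

\medskip\noindent\textbf{Step 4: The new error.}\quad
Set $S_v=S$, $\rho_v=\beta$ and $h_v=f_v/\beta-\chi_S$. Expanding
$f_v=\big(a\rho(\chi_{S_u}+h_u)+c\chi_{S_{u'}}\big)^2+b$ gives
\[
 h_v=\chi_{S_{u'}}h_u+\frac{\rho a}{2c}\big(2\chi_{S_u}h_u+h_u^2\big)
   +\text{constant}.
\]
If $u$ is an input, then $h_u=0$. Otherwise $\|h_u\|\le(i-1)N\estop\le1$, and
$|\rho a/(2c)|\le2M/N$ by~\eqref{eq:balance}. Moreover
$|\EE h_v|=|\EE f_v|/|\beta|\le8M\estop$. In both cases~\eqref{eq:center} gives
\[
 \|h_v\|\le\Big(1+\frac{6M}N\Big)(i-1)N\estop+8M\estop\le iN\estop ,
\]
because $8ML\le N$. Together with Step~2, this is the second condition of
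Definition~\ref{def:clean}.
\end{proof}

When $v$ has two active parents and $\hat g(S)\ne0$, call the perturbation
\emph{favorable} if its entries satisfy
\begin{equation}\label{eq:favorable}
 |a^0|,|c^0|\ge2\tau,\qquad \rho\,\hat g(S)\,a^0c^0>0,\qquad |b^0|\le\eta^2 .
\end{equation}
This has probability $\frac14\cdot\frac12\cdot\eta=1/(2N)$.

\begin{lemma}[Progress]\label{lem:progress}
Under Assumption~\ref{ass:neuron}, suppose that $v$ has two active parents, that
$S$ is missing, and that the perturbation is favorable. Then $v$ becomes active
with label $S$.
\end{lemma}

\begin{proof}
At any point $\theta'$ with entries in $[-\eta,\eta]$, the bounds
\eqref{eq:residual}, \eqref{eq:shape} and $|\EE r|\le2\estop$ give
$\EE[f_vr]=2\rho\hat g(S)ac+O(N^{-57})$. Hence
\[
 F(\theta')-F(0)=-2\rho\hat g(S)ac
  +\Big[\tfrac12\EE f_v^2+\tfrac12\sum_t\gamma_ta_t^2\Big]+O(N^{-57}).
\]
Let $m=2|\rho\hat g(S)|\ge M^{-2}$. At $\theta^0$ we have $|f_v|\le37M^2\eta^2$,
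so the bracket is $O(M^4\eta^4+\lambda_2W\eta^2)=O(N^{-3})$ and
\[
 F(\theta^0)-F(0)\le-4mN^{-2}+O(N^{-3}).
\]
If $v$ ended up blank, all entries of $\theta$ would be below $\tau$ in absolute
value. Since the bracket is nonnegative, we would have
$F(\theta)-F(0)\ge-mN^{-2}-O(N^{-57})$. This contradicts
$F(\theta)\le F(\theta^0)$. Lemma~\ref{lem:clean} completes the proof.
\end{proof}

\section{Correctness of \TrainNetwork\ (proof of Theorem~\ref{thm:formal})}
\label{app:network}

The edges entering a neuron have weight zero until that neuron is trained, so they
have no effect on earlier training. We may therefore reveal these edges, and the
neuron's perturbation, when its turn comes.

Put $V_0=\emptyset$. A nonempty set $S$ in the support is \emph{within reach} of
layer $i$ if, when that layer begins, $S=S_u\sd S_{u'}$ for some active
$u\in\Vin\cup V_{i-1}$ and some $u'\in\Vin$. Fix one such pair at that time. A
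neuron of $V_i$ is \emph{lucky for $S$} if $u$ and $u'$ are among its parents and
its perturbation satisfies~\eqref{eq:favorable}.

\subsection{Failures are rare}
We list four kinds of failure.
\begin{enumerate}
\item[(F1)] The first neuron trained has a parent.
\item[(F2)] Some neuron has three active parents, or two active hidden parents.
\item[(F3)] Some call to \NeuronSGD\ violates the conclusion of
Lemma~\ref{lem:sgd}.
\item[(F4)] Some set is within reach of a layer, but no neuron of that layer is
lucky for it.
\end{enumerate}

Until a failure occurs, the network is clean after every call to \TrainNeuron.
Indeed, the first neuron has no parents, so~\eqref{eq:sgd} says that
$|b-\hat g(\emptyset)|\le2\estop$. If $\hat g(\emptyset)=0$, pruning makes it
blank. Otherwise $|b|>\tau$, and it is active with label $\emptyset$, $\rho=b$
and $h=0$. In both cases the network is clean and $\emptyset$ is not missing.
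Lemma~\ref{lem:clean} handles every later call.

We bound the probability that the first failure is of each kind. For (F1) it is
at most $(n+1)p_1\le1/N$. A neuron in a clean network has at most $n+1+s$
potential active parents, at most $s$ of them hidden. So for (F2) the probability
is at most
\[
 LW\big((n+1+s)^3p_1^3+s^2p_2^2\big)=L\big((n+1+s)^3+s^2\big)/N .
\]
In the absence of earlier failures, the hypotheses of Lemma~\ref{lem:sgd} hold:
directly for the first neuron, and by~\eqref{eq:product} and~\eqref{eq:residual}
for the others. So for (F3) the probability is at most $LWN^{-18}=L/N$.

Finally, condition on the history before layer $i$, and let $S$ be within reach of
that layer. The $W$ neurons are lucky for $S$ independently, each with probability
at least $p_1p_2/(2N)$. So for (F4) the probability is at most
\[
 sL\exp\big(-Wp_1p_2/(2N)\big)=sLe^{-N/2}\le2sL/N .
\]
The four bounds sum to $O((ns)^4/N)\le\delta$.

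\subsection{Without failures, every monomial is learned}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Suppose that no failure occurs. A set within reach of layer $i$ is then the label
of a neuron in $V_1\cup\dots\cup V_i$. Indeed, if it is still missing when a
neuron lucky for it is trained, Lemma~\ref{lem:progress} applies to that neuron.

Let $S$ be a nonempty member of the support. The staircase property provides a
chain $S_1,\dots,S_k=S$ of nonempty sets in the support with
\begin{equation}\label{eq:chain}
 k\le L,\qquad |S_1|\le2,\qquad |S_j\sd S_{j+1}|=1\quad(j<k).
\end{equation}
The set $S_1$ is within reach of layer $1$. If $j<k$ and $S_j$ is the label of a
neuron in layer $i\le j$, then $S_{j+1}$ is within reach of layer $i+1$. By
induction, each $S_j$ is the label of a neuron in one of the first $j$ layers.

At the end, no set is missing. By~\eqref{eq:residual},
$\max_x|f(x)-g(x)|\le\|r\|\le2sN^{-5}$, and so $\ell(w)\le\eps$.

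There are $LW\le N^{18}$ calls to \NeuronSGD. Each uses at most $5N^{191}$
minibatches of $N^{470}$ samples, and each sample costs $O(LW^2)=O(N^{35})$
operations. The total is $O(N^{714})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chains}]
Take $L=\lfloor s\rfloor$ and keep the other hyperparameters. The estimates above
used only $L\le ns$, and the second condition of Definition~\ref{def:stair} was
used only to obtain~\eqref{eq:chain}. A shortest chain ending at $S$ has distinct
members, so its length is at most $\lfloor s\rfloor$ and~\eqref{eq:chain} still
holds.
\end{proof}

\end{document}
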